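\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage[margin=1.15in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\N}{\mathbb N}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\Law}{\operatorname{Law}}
\newcommand{\Beta}{\operatorname{Beta}}
\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\one}{\mathbf 1}
\newcommand{\bk}{\mathbf k}
\newcommand{\T}{\mathsf T}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\toP}{\xrightarrow{\Prob}}

\begin{document}

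\title[An elementary proof of the covariance law near instability]
{An elementary proof of the covariance law\\ for random linear systems near instability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{Primary 60B20; secondary 05A16}
\keywords{Random matrices, stationary covariance, critical damping, method of moments}

\begin{abstract}
Feng determined the large eigenvalues of the stationary covariance of a
linear system whose couplings are $N^{-1/2}$ times iid bounded, centered
real variables of variance one. When the excess damping $\delta_N$ tends
to zero and stays above $N^{-1/2+\varepsilon}$, the spectrum, rescaled by
$\delta_N^2$ and weighted by variance, converges in probability to a
beta-product law. We give a short, self-contained proof by the method of
moments. One count of directed walks treats means and variances together,
for symmetric and skewed entry laws alike. The same count gives stability
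and controls long times, so neither a local law nor a Gaussian comparison
is needed. The proof also gives convergence in probability of every moment
of the weighted spectrum, and it extends to all $\delta_N\to0$ with
$\sqrt N\delta_N/\log N\to\infty$.
\end{abstract}

\maketitle

\section{Introduction}

A randomly coupled network that is barely stable amplifies noise, and most
of the resulting variance lies in a small fraction of the directions. The
basic model is
\[
 \dd Z_t=\bigl(X_N-(1+\delta)I\bigr)Z_t\dd t+\dd B_t,
\]
driven by a standard Brownian motion in $\mathbb R^N$ independent of $X_N$.
Feng \cite{Feng} found the limiting law of the large principal variances of
this system as the dimension grows and the excess damping $\delta$
vanishes. The purpose of this paper is to prove that theorem by elementary
counting.

Let $X_N=N^{-1/2}(\xi_{ij})$, where the $N^2$ entries are independent and
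have the law of a fixed real variable $\xi$ with
\begin{equation}\label{eq:entries}
 \E\xi=0,\qquad \E\xi^2=1,\qquad |\xi|\le M\quad\text{almost surely}.
\end{equation}
Call a sample \emph{stable} if every eigenvalue of $X_N$ has real part less
than $1+\delta$. On stable samples the stationary covariance is
\begin{equation}\label{eq:Q}
 Q_{N,\delta}=\int_0^\infty e^{-2(1+\delta)t}e^{tX_N}e^{tX_N^\T}\dd t,
\end{equation}
and on the others we put $Q_{N,\delta}=0$. Its eigenvalues are
$\lambda_1\ge\dots\ge\lambda_N\ge0$. With $\tau_N=N^{-1}\tr$, the weighted
spectrum is the finite measure
\[
 \nu_{N,\delta}(\varphi)
   =\delta^{1/2}\tau_N\bigl[Q_{N,\delta}\,\varphi(\delta^2Q_{N,\delta})\bigr].
\]
To describe its limit, take independent $U\sim\Beta(1/4,3/4)$ and
$V\sim\Beta(3/4,5/4)$, and put
\[
 Y=UV/2,\qquad \nu_*=(2\sqrt2)^{-1}\Law(Y),\qquad
 H(x)=\int_{(x,\infty)}y^{-1}\nu_*(\mathrm dy).
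\]

\begin{theorem}[{Feng \cite[Theorem~1.1]{Feng}}]\label{thm:main}
Assume \eqref{eq:entries}. Let $\delta_N\to0$ be deterministic, with
\begin{equation}\label{eq:window}
 \delta_N\ge N^{-1/2+\varepsilon}
\end{equation}
for a fixed $0<\varepsilon<1/2$ and all large $N$. Then the following hold
for $Q_{N,\delta_N}$.
\begin{enumerate}
\item[(i)] $\nu_{N,\delta_N}\Rightarrow\nu_*$ in probability, in the weak
topology of finite measures on $[0,\infty)$. In particular
$\delta_N^{1/2}\tau_NQ_{N,\delta_N}\toP(2\sqrt2)^{-1}$.
\item[(ii)] For all $0<x_1<x_2<\infty$,
\[
 \sup_{x\in[x_1,x_2]}\left|
 \frac{\#\{j:\lambda_j>x\delta_N^{-2}\}}{N\delta_N^{3/2}}-H(x)\right|\toP0.
\]
\item[(iii)] $H$ is a continuous, strictly decreasing bijection from
$(0,1/2)$ to $(0,\infty)$. If $k_N$ are deterministic integers with
$k_N/(N\delta_N^{3/2})\to r\in(0,\infty)$, then
$\delta_N^2\lambda_{k_N}\toP H^{-1}(r)$.
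\end{enumerate}
\end{theorem}

We deduce this from the convergence of all moments of the stationary
covariance.

\begin{theorem}\label{thm:moments}
Under the assumptions of Theorem~\ref{thm:main}, for each fixed integer
$p\ge1$,
\begin{equation}\label{eq:moments}
 \delta_N^{2p-3/2}\,\tau_NQ_{N,\delta_N}^{\,p}\toP
 C_p:=\frac{\Gamma(2p-\frac32)}{2^{3p-3/2}\sqrt\pi\,p!\,(p-1)!}.
\end{equation}
\end{theorem}

Remark~\ref{rem:window} shows that in both theorems \eqref{eq:window} can be
weakened to $\sqrt N\delta_N/\log N\to\infty$. We do not revisit the other
results of \cite{Feng}, such as the norm limit for the circular model.

\subsection{Previous work}

Theorem~\ref{thm:main}, the constants $C_p$ and their identification with a
beta product are due to Feng \cite{Feng}, whose proof is the only earlier
one we know. It computes the moments of a circular model from a recursion
of Kemp, Mahlburg, Rattan and Smyth \cite{KMRS} and a family of simplex
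integrals. It compares these with matrix moments at a finite time horizon,
by counting maps on surfaces for even entry multiplicities and pair--triple
cores for odd ones. It then removes the horizon with the local laws of Alt,
Erd\H os and Kr\"uger \cite{AEK18,AEK21}. We keep two of its steps: the
comparison of unequal with equal blocks by inserting letters
\cite[Lemma~2.4]{Feng}, which adapts \cite[Proposition~2.16]{KMRS}, and the
routine passage from the weighted law to counts and quantiles. Both are
proved again below.

Erd\H os, Kr\"uger and Renfrew \cite{EKR} studied the two-factor traces that
govern the first moment. Zavatone-Veth \cite{ZV} treated the discrete-time
covariance of a Gaussian system. The series $F_p$ in
Lemma~\ref{lem:equal} are the moments of that model, and their Catalan
coefficients at criticality appear in his work. We derive them from a
recursion of the kind satisfied by free perpetuities \cite{BKS}. The
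expansion \eqref{eq:w} also appears in \cite{ZV}, at fixed damping.

Encoding a walk by the first uses of its edges goes back to F\"uredi and
Koml\'os \cite{FK}. Sinai and Soshnikov \cite{SS} reached length
$o(\sqrt N)$ by sorting vertices according to their number of visits, and
our encoding belongs to this tradition. See \cite{PS} for skewed Wigner
entries and \cite{BCCT} for directed walks. Bounding a spectral radius
through matrix powers is the method of Geman \cite{Geman} and of Bai and
Yin \cite{BY}. Han \cite{Han} carried it to the square-root scale without
symmetry of the entries, and the two-block estimate used in
Section~\ref{sec:truncation} is already contained in his work. What we add
is the count for any fixed number of blocks in Section~\ref{sec:words} and
the shorter route that it allows.

\subsection{The argument}

We expand the covariance in powers of $X_N$ and $X_N^\T$ and cut the series
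at a degree $K$ slightly larger than $\delta_N^{-1}\log N$. A trace of a
power then becomes a sum over families of directed walks.

Section~\ref{sec:planar} evaluates the families that form trees.
Section~\ref{sec:words} bounds all the others, using two observations.
First, if every edge is used at least twice, a vertex that the walks pass
through $c\ge3$ times has at most $c-2$ incoming edges. It can therefore be
described with $O(K)^{c-2}$ choices, while it costs a factor
$O(N^{-1/2})^{c-2}$. Parity plays no role in this. Second, attaching tails
to the walks turns a count with free lengths into a count with prescribed
lengths, with the correct power of $K$.

Section~\ref{sec:truncation} uses the simplest case of this bound, and
submultiplicativity of the norm, to justify the cutoff.
Section~\ref{sec:law} concludes. Throughout, $X=X_N$, $0<\delta\le1$, and $C$
denotes a constant depending only on $p$ and $M$. We write $|a|$ for the sum
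of the coordinates of a vector $a$, and $\one=(1,\dots,1)$.

\section{The planar contribution}\label{sec:planar}

Expanding the exponentials in \eqref{eq:Q} gives $X^m(X^\T)^n$ the
coefficient
\begin{equation}\label{eq:w}
 w_\delta(m,n)=\int_0^\infty e^{-2(1+\delta)t}\frac{t^{m+n}}{m!\,n!}\dd t
   =\binom{m+n}{m}(2+2\delta)^{-m-n-1}.
\end{equation}
For $k=(a,b)\in\N_0^p\times\N_0^p$, put
\[
 X(k)=X^{a_1}(X^\T)^{b_1}\cdots X^{a_p}(X^\T)^{b_p},\qquad
 W_\delta(k)=\prod_{j=1}^pw_\delta(a_j,b_j).
\]
With $\Lambda_K=\{0,\dots,K\}^{2p}$, the truncated covariance and its
moments are
\begin{equation}\label{eq:Qhat}
 \widehat Q=\sum_{m,n=0}^Kw_\delta(m,n)X^m(X^\T)^n,\qquad
 \tau_N\widehat Q^{\,p}=\sum_{k\in\Lambda_K}W_\delta(k)\,\tau_NX(k).
\end{equation}
Let $P(k)$ be the number of noncrossing pairings of the word
$+^{a_1}-^{b_1}\cdots+^{a_p}-^{b_p}$ in which partners have opposite signs.
It equals one for the empty word and vanishes unless $|a|=|b|$.

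\begin{theorem}\label{thm:planar}
Fix $p\ge1$. If $\delta\downarrow0$ and $K\delta\to\infty$, then
\[
 \delta^{2p-3/2}\sum_{k\in\Lambda_K}W_\delta(k)P(k)\longrightarrow C_p.
\]
\end{theorem}

\subsection{Patterns and tails}\label{sec:patterns}

A \emph{walk} with $m\ge0$ steps is a sequence of $m+1$ labels. Its steps
are the ordered pairs of consecutive labels. A \emph{face} with lengths
$k=(a,b)$ is a list of walks $\alpha_1,\beta_1,\dots,\alpha_p,\beta_p$,
where $\alpha_j$ has $a_j$ steps, $\beta_j$ has $b_j$ steps, and, with
indices modulo $p$,
\begin{itemize}
\item $\beta_{j-1}$ and $\alpha_j$ start at the same label, the $j$th
\emph{source};
\item $\alpha_j$ and $\beta_j$ end at the same label, the $j$th \emph{sink}.
\end{itemize}
Thus $\tr X(k)$ is the sum, over faces with labels in $\{1,\dots,N\}$, of
the product of $X_{xy}$ over all steps $(x,y)$.

A \emph{pattern} is a list of $f\in\{1,2\}$ faces, up to a common bijective
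renaming of the labels. Its lengths are $\bk=(k^1,\dots,k^f)$. Its
\emph{imbalance} $\Delta(\bk)\in\Z^f$ lists the values of $|a|-|b|$ for the
faces. The labels that occur are its vertices, and the distinct ordered
pairs that occur as steps are its edges. Let $\ell$, $v$ and $e$ be the
numbers of steps, vertices and edges. A pattern is \emph{admissible} if
every edge is used by at least two steps. Its graph has at most $f$
components, so $v\le e+f$. The \emph{defect} of an admissible pattern
therefore satisfies
\begin{equation}\label{eq:defect}
 \kappa:=\ell+2f-2v\ \ge\ \ell-2e\ \ge\ 0.
\end{equation}
Write $n_\kappa(\bk)$ for the number of admissible patterns with lengths
$\bk$ and defect $\kappa$.

The defect is zero exactly when the faces form vertex-disjoint trees and
every edge is used twice. Reading the walks $\alpha_j$ forwards and the
walks $\beta_j$ backwards, such a face makes a closed tour that crosses
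each edge of its tree once in each direction. Pairing the two crossings is
the classical bijection between tours of trees and noncrossing pairings.
The two steps are the same ordered pair precisely when one is read forwards
and the other backwards, that is, when their signs are opposite. Hence
\begin{equation}\label{eq:n0}
 n_0(\bk)=\prod_{i=1}^fP(k^i).
\end{equation}

Given $y,z\in\N_0^p$, we \emph{attach tails} to a face as follows. For each
$j$, put the same string of $y_j$ new labels in front of $\beta_{j-1}$ and
$\alpha_j$, and the same string of $z_j$ new labels after $\alpha_j$ and
$\beta_j$. All the new labels are distinct. The lengths become
\begin{equation}\label{eq:tails}
 a_j'=a_j+y_j+z_j,\qquad b_j'=b_j+y_{j+1}+z_j.
\end{equation}
Each new label brings one new edge, used exactly twice. So attaching tails
preserves admissibility, defect and imbalance. For fixed $y,z$ it is
injective, since the tails can be deleted again.

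\subsection{Equal blocks}

Put $\Phi(a)=P(a,a)$, and let $\Phi(a)=0$ if $a$ has a negative coordinate.

\begin{lemma}\label{lem:equal}
As $n\to\infty$,
\[
 S_p(n):=\sum_{a\in\N_0^p,\ |a|=n}\Phi(a)\ \sim\
 \frac{n^{2p-2}}{2^{p-1}p!\,(p-1)!}.
\]
\end{lemma}

\begin{proof}
Suppose that all $a_j\ge1$, and draw the word as a lattice path with $p$
hills. The letters between two partners sum to zero, so partners run
between the same two levels. Hence the $2p$ letters that touch level zero
are paired among themselves. Their chords cut the disc into regions. Group
together the hills whose remaining letters lie along the same region; this
is the usual bijection from noncrossing pairings of $2p$ points to the set
$NC(p)$ of noncrossing partitions of $p$ points \cite{NS}. The remaining
letters are paired independently within each region. Thus
\[
 \Phi(a)=\sum_{\sigma\in NC(p)}\ \prod_{B\in\sigma}\Phi\bigl((a_j-1)_{j\in B}\bigr).
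\]
Consider the power series $F_p(g)=\sum_nS_p(n)g^n$, with $F_0=1$. Deleting a
zero coordinate does not change $\Phi$. Summing the last identity against
$g^{|a|}$, with inclusion--exclusion on the left, gives
\[
 \sum_{i=0}^p(-1)^{p-i}\binom pi F_i
   =g^p\sum_{\sigma\in NC(p)}\prod_{B\in\sigma}F_{|B|}.
\]
So $F_1=(1-g)^{-1}$, and for $p\ge2$,
\begin{equation}\label{eq:recursion}
 (1-g^p)F_p=g^p\sum_{\substack{\sigma\in NC(p)\\ |\sigma|\ge2}}
   \prod_{B\in\sigma}F_{|B|}-\sum_{i<p}(-1)^{p-i}\binom piF_i.
\end{equation}

We claim that $F_p$ is rational with poles only at roots of unity, that
$F_p\sim J_p(1-g)^{1-2p}$ as $g\to1$ with $J_p>0$, and that its other poles
have order at most $2p-2$. Assume this for smaller indices. At a root of
unity other than $1$, the right side of \eqref{eq:recursion} has a pole of
order at most $2p-4$, and dividing by $1-g^p$ adds at most one. At $g=1$,
the term of $\sigma$ has a pole of order $2p-|\sigma|$, and the last sum has
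order at most $2p-3$. So the partitions with two blocks dominate. These are
pairs of complementary arcs of the $p$-cycle, which has $p$ arcs of each
length $1,\dots,p-1$. Since $1-g^p\sim p(1-g)$, the claim follows, with
\[
 J_1=1,\qquad J_p=\frac12\sum_{i=1}^{p-1}J_iJ_{p-i}.
\]
This is the Catalan recursion, and
$J_p=(2p-2)!/[2^{p-1}p!\,(p-1)!]$. Partial fractions now give
$S_p(n)\sim J_pn^{2p-2}/(2p-2)!$.
\end{proof}

\subsection{Unequal blocks}

\begin{lemma}\label{lem:sandwich}
If $|a|=|b|$ and $h\ge\sum_j|a_j-b_j|$ is an integer, then
\[
 \Phi(a-2h\one)\le P(a,b)\le\Phi(a+2h\one).
\]
\end{lemma}

\begin{proof}
Put $u_j=\sum_{i<j}(a_i-b_i)$, so that $|u_j|\le h$ and $u_{p+1}=u_1=0$. By
\eqref{eq:tails}, the tails $y_j=h+u_j$, $z_j=h-u_j$ change the lengths
$(a,b)$ into $(a+2h\one,a+2h\one)$. If $a-2h\one$ is nonnegative, the tails
$y_j=h-u_j$, $z_j=h+u_j$ change $(a-2h\one,a-2h\one)$ into $(a,b)$. Both maps
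are injections on patterns of defect zero, so \eqref{eq:n0} gives the
result.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:planar}]
Fix $a$ with $|a|=n\ge1$. Comparing coefficients of $x^n$ in
$\prod_j(1-x)^{-a_j-1}=(1-x)^{-n-p}$ shows that
\[
 \Prob_a(b)=\binom{2n+p-1}{n}^{-1}\prod_{j=1}^p\binom{a_j+b_j}{b_j},
 \qquad |b|=n,
\]
is a probability distribution. It is the law of the colour counts in $n$
draws from a P\'olya urn that starts with $a_j+1$ balls of colour $j$. With
$\theta=(a_j+1)/(n+p)$, the count $b_j$ has mean $n\theta$ and variance
$n\theta(1-\theta)(2n+p)/(n+p+1)\le n$. Since $|n\theta-a_j|\le p$, we get
$\E_a|b_j-a_j|\le p+\sqrt n$.

Take $h=\lceil n^{2/3}\rceil$. By Markov's inequality,
$\sum_j|a_j-b_j|\le h$ outside an event of probability at most $Cn^{-1/6}$,
uniformly in $a$. The same sum is always at most $2n$. Applying
Lemma~\ref{lem:sandwich} with $h$ and with $2n$, we find for large $n$ that
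\[
 (1-Cn^{-1/6})S_p(n-2ph)\le\sum_{|a|=n}\E_aP(a,b)
   \le S_p(n+2ph)+Cn^{-1/6}S_p(n+4pn).
\]
By Lemma~\ref{lem:equal}, the middle sum is asymptotic to $S_p(n)$. Also
$2^{-2n-p}\binom{2n+p-1}{n}\sim(4\pi n)^{-1/2}$. Therefore
\[
 \sum_{|a|=|b|=n}W_\delta(a,b)P(a,b)=c_n(1+\delta)^{-2n-p},\qquad
 c_n\sim\frac{n^{2p-5/2}}{2^p\sqrt\pi\,p!\,(p-1)!},
\]
where $c_n$ does not depend on $\delta$. The sum over $\Lambda_K$ lies
between the sums of these terms over $n\le K$ and over $n\le pK$. After
multiplication by $\delta^{2p-3/2}$, both converge, as Riemann sums in
$t=n\delta$, to
\[
 \frac1{2^p\sqrt\pi\,p!\,(p-1)!}\int_0^\infty t^{2p-5/2}e^{-2t}\dd t=C_p.
 \qedhere
\]
\end{proof}

\section{Words of growing length}\label{sec:words}

For $\bk=(k^1,\dots,k^f)$, the error in the planar approximation is
\[
 R(\bk)=\Bigl|\E\prod_{i=1}^f\tau_NX(k^i)-\prod_{i=1}^fP(k^i)\Bigr|.
\]
Below, a maximum over the empty set is zero, and $q=pf$.

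\begin{proposition}\label{prop:words}
Assume \eqref{eq:entries}, and fix $p\ge1$ and $f\in\{1,2\}$. There is
$C=C(p,M)$ such that, for $1\le K\le\sqrt N/C$,
\[
 \sum_{d\in\Z^f}\ \max_{\bk\in\Lambda_K^f:\ \Delta(\bk)=d}R(\bk)
   \le C\,\frac K{\sqrt N}\,K^{f(p-1)}.
\]
\end{proposition}

Call a pattern \emph{pendant} if its $q$ sources and $q$ sinks are $2q$
distinct vertices, none of which occurs in the interior of a walk. We first
count pendant patterns without prescribing their lengths.

\begin{lemma}\label{lem:pendant}
There are at most $L^q(12L)^{\kappa+2q-2f}$ admissible pendant patterns with
defect $\kappa$ and at most $L$ steps.
\end{lemma}

\begin{proof}
Call a vertex \emph{inner} if it is neither a source nor a sink. An inner
vertex $x$ that occurs $c(x)$ times has $c(x)$ arriving steps and $c(x)$
departing steps. Each edge is used at least twice, so $c(x)\ge2$, and $x$
has at most $c(x)/2$ incoming and at most $c(x)/2$ outgoing edges. Call $x$
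\emph{ordinary} if $c(x)=2$, and a \emph{junction} if $c(x)\ge3$. An
ordinary vertex has one incoming and one outgoing edge. For the same reason
a source has one outgoing edge and a sink has one incoming edge. There are
$\ell-2q$ interior positions and $v-2q$ inner vertices, so
\begin{equation}\label{eq:excess}
 \sum_{x\text{ junction}}\bigl(c(x)-2\bigr)=\ell-2v+2q=\kappa+2q-2f=:s.
\end{equation}

\emph{The record.}
Run through the walks face by face, in the order
$\alpha_1,\beta_1,\dots,\alpha_p,\beta_p$, each from its source to its sink.
This gives the steps the times $1,\dots,\ell$. The \emph{card} of a junction
$x$ is the triple $(c,T,\pi)$, where
\begin{itemize}
\item $c=c(x)$;
\item $T$ is the set of times at which an edge into $x$ is used for the
first time;
\item $\pi$ is the partition of $\{1,\dots,c\}$ in which $i$ and $j$ share a
block if the $i$th and $j$th departures from $x$ use the same edge.
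\end{itemize}
Since $c\ge3$,
\begin{equation}\label{eq:key}
 1\le|T|\le\lfloor c/2\rfloor\le c-2.
\end{equation}
Different junctions have disjoint sets $T$. We record the lengths of the
$q$ walks $\alpha_j$ and the set of cards.

\emph{The record determines the pattern.}
Suppose that the steps before time $t$ have been recovered, together with
the type of each vertex met and the card of each junction met. A walk ends
exactly when it reaches a sink. So we know whether all walks are finished,
and, if not, which walk contains step $t$ and which vertex $x$ it leaves. If
$x$ is a source or is ordinary, it has only one outgoing edge. If $x$ is a
junction, its partition $\pi$ compares this departure with the earlier ones.
In either case we know whether step $t$ repeats an earlier step, and if it
does, we know where it ends.

Otherwise step $t$ uses its edge for the first time. If it is the last step
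of some $\alpha_j$, it ends at the corresponding sink. A sink cannot be
reached by a new edge in any other way. If $t$ belongs to the set $T$ of a
card, the step ends at the junction with that card. In the remaining case it
ends at an ordinary vertex. That vertex has only one incoming edge, so it
has not been met before. This recovers step $t$.

\emph{The number of records.}
The lengths can be chosen in at most $L^q$ ways. A set of size $c$ has at
most $c!$ partitions. For $3\le c\le L$ and $i\le c-2$ we have
$c!/i!\le c(c-1)L^{c-2-i}$. By \eqref{eq:key}, the number of cards with
first entry $c$ is therefore at most
\[
 \sum_{i=1}^{c-2}\frac{L^i}{i!}\,c!\le c(c-1)(c-2)L^{c-2}\le(6L)^{c-2}.
\]
List the cards in increasing order of $\min T$. By \eqref{eq:excess}, their
values of $c-2$ form a composition of $s$, and there are at most $2^s$
compositions. So there are at most $(12L)^s$ sets of cards.
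\end{proof}

\begin{lemma}\label{lem:prescribed}
For all integers $K\ge1$ and $\kappa\ge0$,
\[
 \sum_{d\in\Z^f}\ \max_{\bk\in\Lambda_K^f:\ \Delta(\bk)=d}n_\kappa(\bk)
   \le(72q)^{\kappa+3q}\,K^{\kappa+q-f}.
\]
\end{lemma}

\begin{proof}
Fix $\bk\in\Lambda_K^f$. To each face of an admissible pattern with lengths
$\bk$ and defect $\kappa$, attach tails $y,z\in\{1,\dots,K\}^p$ with
$y_1=1$. There are $K^{2q-f}$ choices in all. The result is an admissible
pendant pattern with defect $\kappa$, imbalance $\Delta(\bk)$, and at most
$L=6qK$ steps.

By \eqref{eq:tails}, the new lengths and $\bk$ determine the differences
$y_{j+1}-y_j$, hence $y$, and then $z$. So the new pattern determines both
the tails and the old pattern. It follows that $K^{2q-f}n_\kappa(\bk)$ is at
most the number of admissible pendant patterns with defect $\kappa$,
imbalance $\Delta(\bk)$ and at most $L$ steps. These sets of patterns are
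disjoint for different imbalances. By Lemma~\ref{lem:pendant}, the required
sum is at most $K^{f-2q}(12L)^{\kappa+3q-2f}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:words}]
A pattern with $v$ vertices has $(N)_v=N(N-1)\cdots(N-v+1)$ labellings. If
its edges are used $\mu_1,\dots,\mu_e$ times, it contributes
\[
 (N)_v\,N^{-f-\ell/2}\prod_{i=1}^e\E\xi^{\mu_i}
   =\frac{(N)_v}{N^v}\,N^{-\kappa/2}\prod_{i=1}^e\E\xi^{\mu_i}
\]
to $\E\prod_i\tau_NX(k^i)$. This vanishes unless the pattern is admissible.
For $\mu\ge2$ we have $|\E\xi^\mu|\le M^{\mu-2}$, and $M\ge1$. By
\eqref{eq:defect}, the product of moments has modulus at most
$M^{\ell-2e}\le M^\kappa$, and it equals one when $\kappa=0$. Moreover
$0\le1-(N)_v/N^v\le v^2/N\le CK^2/N$. With \eqref{eq:n0} this gives
\[
 R(\bk)\le\frac{CK^2}N\,n_0(\bk)
   +\sum_{\kappa\ge1}\Bigl(\frac M{\sqrt N}\Bigr)^\kappa n_\kappa(\bk).
\]
Apply Lemma~\ref{lem:prescribed} to each term. The resulting series is
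geometric with ratio $72qMK/\sqrt N$, which is at most $1/2$ if $C$ is large
enough.
\end{proof}

Write $W_\delta(\bk)=\prod_iW_\delta(k^i)$.

\begin{corollary}\label{cor:weighted}
Under the assumptions of Proposition~\ref{prop:words}, for $0<\delta\le1$,
\begin{equation}\label{eq:weighted}
 \delta^{f(2p-3/2)}\sum_{\bk\in\Lambda_K^f}W_\delta(\bk)R(\bk)
   \le C\,\frac K{\sqrt N}\,(K\delta)^{f(p-1)}.
\end{equation}
\end{corollary}

\begin{proof}
By \eqref{eq:w}, $\sum_{m,n}w_\delta(m,n)=1/(2\delta)$. If $m-n$ is
prescribed, each value of $j=m+n$ occurs at most once. Since
$\binom jm\le2^j/\sqrt{j+1}$, these terms have total weight at most
\[
 \sum_{j\ge0}(j+1)^{-1/2}(1+\delta)^{-j-1}\le C\delta^{-1/2}.
\]
Within a face of given imbalance, the pairs $(a_j,b_j)$ with $j\ge2$
prescribe $a_1-b_1$. So the total weight of all $\bk$ with $\Delta(\bk)=d$
is at most $C\delta^{f(1/2-p)}$, uniformly in $d$. Multiply this by the
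bound of Proposition~\ref{prop:words}.
\end{proof}

\section{Stability and truncation}\label{sec:truncation}

From now on $\delta=\delta_N\to0$ and $Q=Q_{N,\delta}$.

\begin{lemma}\label{lem:truncation}
Assume \eqref{eq:entries}, and let $K=K_N$ be integers with
\begin{equation}\label{eq:K}
 K/\sqrt N\to0,\qquad K\delta/\log N\to\infty.
\end{equation}
Then the sample is stable with probability tending to one, and
$\tau_NQ^p-\tau_N\widehat Q^{\,p}\toP0$ for every fixed $p\ge1$.
\end{lemma}

\begin{proof}
Let $N$ be large. Proposition~\ref{prop:words} with $p=f=1$, where
$P(m,m)=1$, gives
\[
 \E\norm{X^m}^2\le N\,\E\tau_N\bigl[X^m(X^\T)^m\bigr]\le2N,
 \qquad 0\le m\le K.
\]
So, with probability at least $1-2(K+1)/N$, we have $\norm{X^m}\le N$ for
all $m\le K$. We work on this event. Put $\rho=1+\delta/2$. By
\eqref{eq:K}, $\rho^K\ge e^{K\delta/4}\ge N$. Writing any $m\ge0$ as $jK+i$
with $0\le i<K$, we obtain
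\[
 \norm{X^m}\le N^{j+1}\le N\rho^m.
\]
Hence the spectral radius of $X$ is at most $\rho<1+\delta$, and the sample
is stable. Moreover
\[
 \sum_{m+n=j}w_\delta(m,n)\norm{X^m(X^\T)^n}
   \le\frac{N^2\rho^{\,j}}{2(1+\delta)^{j+1}},
\]
and the right side sums over $j\ge0$ to $N^2/\delta\le N^3$. By Fubini's
theorem, $Q=\sum_{m,n\ge0}w_\delta(m,n)X^m(X^\T)^n$, and both $Q$ and
$\widehat Q$ have norm at most $N^3$. The terms missing from $\widehat Q$
have $j>K$, and $\rho/(1+\delta)\le e^{-\delta/4}$. Thus
$\norm{Q-\widehat Q}\le N^3e^{-K\delta/4}$, and
\[
 \bigl|\tau_NQ^p-\tau_N\widehat Q^{\,p}\bigr|\le pN^{3p}e^{-K\delta/4}\to0.
 \qedhere
\]
\end{proof}

\section{From moments to the spectral law}\label{sec:law}

\begin{proof}[Proof of Theorem~\ref{thm:moments}]
Take $K=\lceil\delta^{-1}\log^2N\rceil$. By \eqref{eq:window}, condition
\eqref{eq:K} holds, and the right side of \eqref{eq:weighted} is at most
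$N^{-\varepsilon}$ times a fixed power of $\log N$. Put
$\zeta_N=\delta^{2p-3/2}\tau_N\widehat Q^{\,p}$. By \eqref{eq:Qhat},
Corollary~\ref{cor:weighted} and Theorem~\ref{thm:planar},
\[
 \E\zeta_N^f
  =\Bigl(\delta^{2p-3/2}\sum_{k\in\Lambda_K}W_\delta(k)P(k)\Bigr)^f+o(1)
  \longrightarrow C_p^f,\qquad f=1,2.
\]
Hence $\zeta_N\to C_p$ in $L^2$. Lemma~\ref{lem:truncation} replaces
$\widehat Q$ by $Q$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We have $C_1=(2\sqrt2)^{-1}$, and the moment formula for beta variables
gives
\[
 \frac{C_{p+1}}{C_p}
  =\frac12\cdot\frac{p-3/4}{p}\cdot\frac{p-1/4}{p+1}
  =\frac{\E Y^p}{\E Y^{p-1}}.
\]
So $C_p$ is the moment of order $p-1$ of $\nu_*$. The left side of
\eqref{eq:moments} is the same moment of $\nu_{N,\delta}$. The variable $Y$
takes values in $(0,1/2)$ and has a positive density there. Also
$\E Y^{-1}\ge\E U^{-1}=\infty$. Hence $H$ is continuous on $(0,\infty)$ and
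decreases strictly from $\infty$ to $0$ on $(0,1/2)$.

Realize all the matrices on one probability space. By
Theorem~\ref{thm:moments}, every subsequence has a further subsequence along
which \eqref{eq:moments} holds almost surely for all $p$. It suffices to
prove the three limits along it, for each outcome at which these moments
converge.

Probability measures whose moments converge to those of a bounded variable
converge weakly to its law \cite[Theorems~30.1 and~30.2]{Billingsley}.
Applying this to $\nu_{N,\delta}$ divided by its mass, which tends to $C_1$,
proves (i).

For $x>0$,
\[
 H_N(x):=\frac{\#\{j:\lambda_j>x\delta^{-2}\}}{N\delta^{3/2}}
   =\int y^{-1}\one_{\{y>x\}}\,\nu_{N,\delta}(\mathrm dy).
\]
The integrand is bounded and its only discontinuity has $\nu_*$-measure
zero, so $H_N(x)\to H(x)$. Pointwise convergence of monotone functions to a
continuous function is uniform on compact intervals. This proves (ii).

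Finally, $N\delta^{3/2}$ tends to infinity and is $o(N)$, so eventually
$1\le k_N\le N$. Let $0<x_-<H^{-1}(r)<x_+<1/2$. Then $H(x_-)>r>H(x_+)$, and
eventually
\[
 H_N(x_-)>\frac{k_N}{N\delta^{3/2}}>H_N(x_+).
\]
This forces $x_-<\delta^2\lambda_{k_N}\le x_+$, which proves (iii).
\end{proof}

\begin{remark}[A wider window]\label{rem:window}
Both theorems remain true if \eqref{eq:window} is replaced by
$\sqrt N\delta_N/\log N\to\infty$, still with $\delta_N\to0$ and
\eqref{eq:entries}. In that case
$K=\lceil(\delta^{-1}\sqrt N\log N)^{1/2}\rceil$ satisfies \eqref{eq:K}, and
$N\delta^{3/2}\to\infty$. It remains only to show that the left side of
\eqref{eq:weighted} tends to zero.

Put $L_j=\min\{K,j\lceil1/\delta\rceil\}$ for $j\ge1$, and assign each
$\bk\in\Lambda_K^f$ to the least $j$ with $\bk\in\Lambda_{L_j}^f$. The
coordinates of such a $\bk$ sum to at least $(j-1)/\delta$. Since
$(1+\delta/2)/(1+\delta)\le e^{-\delta/4}$, formula \eqref{eq:w} gives
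$W_\delta(\bk)\le e^{-(j-1)/4}W_{\delta/2}(\bk)$. Apply
Corollary~\ref{cor:weighted} to the $j$th group, with $L_j\le2j/\delta$ in
place of $K$ and $\delta/2$ in place of $\delta$. The left side of
\eqref{eq:weighted} is then at most
\[
 \frac C{\delta\sqrt N}\sum_{j\ge1}j^{1+f(p-1)}e^{-j/4}\longrightarrow0.
\]
\end{remark}

\end{document}
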